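# A Proof of the Kalman–Yakubovich–Popov Lemma Without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman–Yakubovich–Popov (KYP) lemma characterizes the solvability of a linear matrix inequality by a frequency-domain condition. Its short proofs separate two convex sets and decompose a semidefinite matrix into rank-one terms. We give a proof by induction on the dimension that needs neither step. It uses a Schur complement, one eigenvector, and one convergent subsequence. The strict lemma is obtained for every finite-dimensional system, with no assumption on controllability or on the eigenvalues. The nonstrict lemma follows when all uncontrollable modes are imaginary and nondefective.

## 1 Introduction

Since the early 1960s, the KYP lemma has been a principal link between state-space and frequency-domain methods in control (see [GL06] for its history). It describes when the linear matrix inequality (LMI)

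$$
\begin{bmatrix} A^*P+PA & PB\\ B^*P & 0\end{bmatrix}-M<0 \tag{1}
$$

has a Hermitian solution $P$. Balakrishnan and Vandenberghe [BV03] derive it from semidefinite programming duality, in a form that allows an arbitrary pair $(A,B)$. We take this result, their Lemma 1, as the main theorem of their paper.

Here we prove it by working with the inequality itself, without a dual variable. The paper contains the following.

- A self-contained proof of the *strict KYP lemma*, [BV03, Lemma 1]. Uncontrollable modes and imaginary eigenvalues need no separate treatment. The whole argument is the proof of Theorem 1 in §2.2.
- A derivation of the *nonstrict KYP lemma*, [BV03, Lemma 2], under the same hypothesis as there: all uncontrollable modes are imaginary and nondefective. A bound on the diagonal of a positive definite matrix replaces the duality argument.

The classical proofs use spectral factorization [Kal63] or optimal control [Wil71]. Megretski [Meg10] also works from optimal control, and states the strict lemma for arbitrary $(A,B)$. The simplest earlier proofs known to us are those of Rantzer [Ran96] and of [BV03], which combine a separating hyperplane with a rank-one decomposition. That method extends to general matrix pairs and restricted frequency ranges [IMF00, IH05], and Vladu, Megretski and Rantzer [VMR26] have recently developed a time-domain counterpart. Remark 1 compares it with our proof.

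The ideas we borrow come from the theory of quadratic forms. The closest is due to Hestenes and McShane [HM40]. They consider a real form that is positive at the nontrivial common zeros of several others, and make it positive definite by adding a linear combination of those. They assume that every nontrivial combination is indefinite, and that every subspace free of common zeros carries a definite combination. The reduction to such subspaces is their idea. Their indefiniteness assumption can fail for (1), and our induction does without it.

Adding a large multiple of a semidefinite form is the easy case of Finsler's theorem [Fin37], and passing to its kernel is the basic step of facial reduction [BW81]. The dual side of these questions is the theory of rank-one generated cones [AKW21]. None of these results is assumed below. The KYP statements are known, and our contribution is the argument, which we have not found in the literature on the lemma.

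We write $\mathcal S^n$ for the real vector space of Hermitian $n\times n$ matrices, $\|\cdot\|$ for the Euclidean or operator norm, and $j=\sqrt{-1}$. Matrix inequalities refer to the semidefinite order, and $N\gneqq0$ means that $N\ge0$ and $N\ne0$.

## 2 Theorems of alternatives

### 2.1 Preliminaries

We use a formulation that is preserved under restriction to a subspace. Let $F,G\in\mathbf C^{n\times d}$ be arbitrary, and define $\mathcal L:\mathcal S^n\to\mathcal S^d$ by

$$
\mathcal L(P)=F^*PG+G^*PF .
$$

The first matrix in (1) corresponds to $F=[\,A\ \ B\,]$ and $G=[\,I\ \ 0\,]$.

Call a nonzero $z\in\mathbf C^d$ *harmonic* if $Gz=0$, or if $Fz=j\omega Gz$ for some $\omega\in\mathbf R$. Since $z^*\mathcal L(P)z=2\Re\big((Gz)^*PFz\big)$, we have

$$
z^*\mathcal L(P)z=0\quad\text{for all harmonic } z \text{ and all } P\in\mathcal S^n. \tag{2}
$$

Call $M\in\mathcal S^d$ *feasible* if $M-\mathcal L(P)>0$ for some $P\in\mathcal S^n$. Feasibility is unaffected by positive scaling, and by adding an element of the range of $\mathcal L$. This range is a subspace of $\mathcal S^d$, and is therefore closed.

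### 2.2 Strict inequalities

**Theorem 1** *For any $F,G\in\mathbf C^{n\times d}$ and $M\in\mathcal S^d$, one and only one of the following holds.*

1. *$M-\mathcal L(P)>0$ for some $P\in\mathcal S^n$.*
2. *$z^*Mz\le0$ for some harmonic vector $z$.*

*Proof.* By (2), the statements exclude each other. We assume that $z^*Mz>0$ for every harmonic $z$, and show by induction on $d$ that $M$ is feasible. The case $d=0$ is vacuous, so let $d\ge1$.

The induction hypothesis has the following consequence:

$$
\text{for every } N\gneqq0 \text{ there is a } c>0 \text{ such that } M+cN \text{ is feasible.} \tag{3}
$$

Indeed, choose a nonsingular $T=[\,T_1\ \ T_2\,]$ such that the columns of $T_1$ form a basis, possibly empty, of $\ker N$. The data $(FT_1,\,GT_1,\,T_1^*MT_1)$ satisfy our assumption in a smaller dimension. Hence there is a $P$ for which $Q=T^*(M-\mathcal L(P))T$ has leading block $Q_{11}>0$. Then

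$$
T^*\big(M+cN-\mathcal L(P)\big)T=\begin{bmatrix}Q_{11}&Q_{12}\\ Q_{12}^*&Q_{22}+c\,T_2^*NT_2\end{bmatrix}.
$$

Since $T_2^*NT_2>0$, the Schur complement of $Q_{11}$ is positive definite for large $c$. This proves (3), and it remains to choose $N$.

*Case 1: there is no harmonic vector.* Then $G$ has a left inverse $E$. Let $y^*$ be a left eigenvector of $EF$ with eigenvalue $\lambda$, and put $e=E^*y$. Thus $e^*G=y^*$ and $e^*F=\lambda y^*$, so that for every $f\in\mathbf C^n$,

$$
\mathcal L(ef^*+fe^*)=y\,f^*(F+\bar\lambda G)+(F+\bar\lambda G)^*f\,y^* .
$$

The equation $f^*(F+\bar\lambda G)=y^*$ has a solution. If $\Re\lambda\ne0$, take $f=e/(2\Re\lambda)$. If $\Re\lambda=0$, then $F+\bar\lambda G$ has a left inverse, because a nonzero vector in its kernel would be harmonic. Therefore $N=2yy^*\gneqq0$ lies in the range of $\mathcal L$. By (3), some $M+cN$ is feasible, and hence so is $M$.

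*Case 2: there is a harmonic vector $z$*, which we scale to unit length. The matrix $M+sI$ is feasible for large $s$, so we may define

$$
t=\inf\{s\ge0\mid M+sI\text{ is feasible}\}.
$$

Choose $N_k=M+s_kI-\mathcal L(P_k)>0$ with $s_k\ge0$ and $s_k\to t$. By (2),

$$
\|N_k\|\ge z^*N_kz\ge z^*Mz>0 .
$$

Along a subsequence, therefore, $1/\|N_k\|\to\alpha\in[0,\infty)$ and $N_k/\|N_k\|\to N\gneqq0$. Since the range of $\mathcal L$ is closed,

$$
N=\alpha(M+tI)-\mathcal L(P)
$$

for some $P$. By (3), the matrix $(1+c\alpha)M+c\alpha tI$ is feasible for some $c>0$. Hence so is $M+\theta tI$, where $\theta=c\alpha/(1+c\alpha)\in[0,1)$. The definition of $t$ gives $\theta t\ge t$. Thus $t=0$, and $M=M+\theta tI$ is feasible. □

**Remark 1** The proof in [BV03] has four stages, and [Ran96] uses essentially the same ingredients in another order.

1. The separation theorem and the self-duality of the semidefinite cone give a dual matrix $Z$.
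2. The matrix $Z$ is factored.
3. The linear constraint on $Z$ is converted into a relation between the factors, involving a skew-Hermitian matrix (a unitary one in [Ran96]).
4. That matrix is unitarily diagonalized, and one of the resulting terms of $\mathbf{Tr}\,MZ$ is selected.

The proof above uses none of these. Its tools are the more basic facts from which separation, factorization and diagonalization are usually derived: a bounded sequence has a convergent subsequence, a square can be completed, and a complex matrix has an eigenvector. If those three theorems and the matrix lemma of stage 3 are quoted, the dual proof can also be written in a few lines. The simplification here is that a proof of comparable length no longer depends on them. ◇

### 2.3 Nonstrict inequalities

**Theorem 2** *Let $F,G\in\mathbf C^{n\times d}$ and $M\in\mathcal S^d$, and assume that the harmonic vectors span $\mathbf C^d$. Then one and only one of the following holds.*

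1. *$M-\mathcal L(P)\ge0$ for some $P\in\mathcal S^n$.*
2. *$z^*Mz<0$ for some harmonic vector $z$.*

*Proof.* By (2), the statements exclude each other. If the second fails, Theorem 1 gives matrices

$$
N_k=M+I/k-\mathcal L(P_k)>0,\qquad k=1,2,\dots
$$

Let $T$ be a nonsingular matrix with harmonic columns $z_1,\dots,z_d$. By (2), the diagonal entries of $T^*N_kT$ are $z_i^*Mz_i+\|z_i\|^2/k$, which are bounded in $k$. No entry of a positive definite matrix exceeds its largest diagonal entry in modulus, so the sequence $N_k$ is bounded. A subsequence converges to some $N\ge0$, and $M-N$ lies in the range of $\mathcal L$ because that range is closed. □

## 3 Riccati inequalities

We now turn to the system $\dot x=Ax+Bv$, with $A\in\mathbf C^{n\times n}$ and $B\in\mathbf C^{n\times m}$. Let $M\in\mathcal S^{n+m}$, denote its lower right $m\times m$ block by $M_{22}$, and set

$$
F=[\,A\ \ B\,],\qquad G=[\,I\ \ 0\,],\qquad\text{so that}\qquad
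\mathcal L(P)=\begin{bmatrix}A^*P+PA&PB\\ B^*P&0\end{bmatrix}. \tag{4}
$$

A nonzero vector $(u,v)$ is then harmonic exactly when $u=0$, or $(j\omega I-A)u=Bv$ for some real $\omega$.

### 3.1 Strict Riccati inequalities

**Lemma 1 (KYP lemma)** *Let $(A,B)$ be arbitrary. The LMI (1) has a solution $P\in\mathcal S^n$ if and only if $M_{22}>0$ and, for every $\omega\in\mathbf R$,*

$$
(j\omega I-A)u=Bv,\quad (u,v)\ne0\quad\Longrightarrow\quad
\begin{bmatrix}u\\ v\end{bmatrix}^*M\begin{bmatrix}u\\ v\end{bmatrix}>0. \tag{5}
$$

*Proof.* The two conditions together say that $z^*Mz>0$ for every harmonic vector of (4). Apply Theorem 1. □

This is [BV03, Lemma 1], where $M_{22}>0$ is a standing assumption.

**Remark 2** If $A$, $B$ and $M$ are real, then the complex conjugate of a solution $P$ is also a solution. Averaging the two gives a real symmetric solution. ◇

**Remark 3** Theorem 1 also contains the strict discrete-time lemma. Put $X=[\,A\ \ B\,]$ and $Y=[\,I\ \ 0\,]$, and take $F=(X-Y)/2$ and $G=X+Y$. Then $\mathcal L(P)=X^*PX-Y^*PY$. The harmonic vectors are the nonzero $(u,v)$ with $Au+Bv=\zeta u$, where $\zeta=-1$ or $\zeta=(1+2j\omega)/(1-2j\omega)$. These values of $\zeta$ fill the unit circle. ◇

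### 3.2 Nonstrict Riccati inequalities

Recall the Kalman decomposition [Rug96]: in suitable state coordinates,

$$
A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix}, \tag{6}
$$

where $(A_{11},B_1)$ is controllable and either diagonal block may be absent. The uncontrollable modes are *imaginary and nondefective* if $A_{22}$ is diagonalizable and all its eigenvalues lie in $j\mathbf R$. Every controllable pair meets this condition.

**Proposition 1** *If the uncontrollable modes of $(A,B)$ are imaginary and nondefective, then the harmonic vectors of (4) span $\mathbf C^{n+m}$.*

The proof applies the usual rank tests for controllability, and is given in Appendix A.

**Lemma 2 (KYP lemma, nonstrict form)** *Let the uncontrollable modes of $(A,B)$ be imaginary and nondefective. The LMI*

$$
\begin{bmatrix}A^*P+PA&PB\\ B^*P&0\end{bmatrix}-M\le0
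$$

*has a solution $P\in\mathcal S^n$ if and only if $M_{22}\ge0$ and, for every $\omega\in\mathbf R$, the implication (5) holds with $\ge$ in place of $>$.*

*Proof.* The two conditions together say that $z^*Mz\ge0$ for every harmonic vector of (4). By Proposition 1, Theorem 2 applies. □

**Remark 4** This is [BV03, Lemma 2]. The derivation there passes through two further theorems of alternatives, verifies their constraint qualification by pole placement and a Sylvester equation, and then repeats the decomposition of the dual matrix. Theorem 2 and Proposition 1 replace those steps. ◇

## 4 Conclusions

We have proved the strict KYP lemma for arbitrary $(A,B)$ by induction on the dimension. The induction hypothesis shows that $M$ becomes feasible when a large multiple of any nonzero positive semidefinite matrix is added. An eigenvector or a limit then supplies such a matrix for which the addition can be undone. When the uncontrollable modes are imaginary and nondefective, one more limit gives the nonstrict lemma.

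## A Proof of Proposition 1

A change of state coordinates carries harmonic vectors to harmonic vectors, so we may assume (6). We use two standard consequences of the controllability of $(A_{11},B_1)$ [Rug96]:

- If $a^*A_{11}^kB_1=0$ for all $k\ge0$, then $a=0$.
- The matrix $[\,sI-A_{11}\ \ B_1\,]$ has full row rank for every $s\in\mathbf C$.

Let $(a_1,a_2,b)$ be orthogonal to every harmonic vector $(u_1,u_2,v)$. We show that it is zero.

The vectors $(0,0,v)$ with $v\neq0$ are harmonic, so $b=0$.

For $v\ne0$ and large real $\omega$, the vector $\big((j\omega I-A_{11})^{-1}B_1v,\,0,\,v\big)$ is harmonic. Hence $a_1^*(j\omega I-A_{11})^{-1}B_1=0$ for all large $\omega$. Expanding in powers of $1/\omega$ gives $a_1^*A_{11}^kB_1=0$ for all $k\ge0$, so $a_1=0$.

Finally, let $u_2$ be an eigenvector of $A_{22}$, with eigenvalue $j\omega$. By the row rank condition, there are $u_1$ and $v$ with

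$$
(j\omega I-A_{11})u_1-B_1v=A_{12}u_2 .
$$

Then $(u_1,u_2,v)$ is harmonic, so $a_2^*u_2=0$. Since $A_{22}$ has a basis of such eigenvectors, $a_2=0$. □
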